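# THE COMPLEXITY OF MAXIMIZING GEOMETRIC MARGINS IN MULTICLASS SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study the multiobjective support vector machine whose objectives are the $k(k-1)/2$ geometric margins between $k$ classes. We first characterize its Pareto fronts up to an arbitrarily small relative error: they are those of general fractional programs whose denominators are the mutual distances of $k$ points. Then, we determine the cost of maximizing each power mean of the margins within a factor $1+\varepsilon$. For data of length polynomial in $k$, the running time is $2^{\tilde O(k)}$ below exponent one, $2^{\tilde O(\min\{k/\varepsilon,k^2\})}$ for the sum, and $2^{\tilde O(k^2)}$ above exponent one. Under the exponential time hypothesis, all three bounds are optimal up to logarithmic factors in the exponent. The first two come from a new method which averages convex relaxations and applies to general convex goals for the margins. Moreover, we show that maximizing the sum is NP-hard already for three classes, and that for variable $k$ it is NP-hard to approximate within $k^{2-\eta}$ for every $\eta>0$.

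**Key words:** *multiclass classification, support vector machine, geometric margin, multiobjective optimization, sum of ratios, computational complexity*

**Mathematics Subject Classification:** *62H30, 68Q17, 90C29, 90C32*

## 1 Introduction

A support vector machine (SVM) for $k$ classes is built either by combining binary machines or by solving one problem for all classes. Models of the second kind, called *all together* models, usually minimize the norms of the weight vectors or of their differences [2, 13, 21]. Tatsumi, Hayashida, Kawachi and Tanino [19] observed that this need not maximize the geometric margins, that is, the actual distances between the patterns and the discriminant hyperplanes. They therefore took the $k(k-1)/2$ geometric margins as simultaneous objectives, and obtained individual Pareto optimal solutions by second-order cone programming (SOCP); see also the survey [20]. They replaced the direct maximization of the sum of the margins by a more tractable iteration, and left the exploration of the Pareto front as a further task. Two basic questions thus remain: which trade-offs between margins can occur, and what does it cost to find the best one?

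The general theory of fractional programming answers neither question. Sums of ratios are NP-hard to optimize [5, 11], but the margins are very special ratios. Local methods such as the quadratic transform [18] give stationary points. The general approximation schemes [3, 12, 14] lay a grid over the objective space and are exponential in the number of ratios, which here is of order $k^2$. To our knowledge, neither a lower bound nor a better dependence on $k$ in unrestricted dimension has been published for this model.

In this paper, we answer both questions. First, we show that every fractional program with positive affine numerators, whose denominators are the distances between $k$ affinely moving points, is realized by $k$-class data. Second, we show that the nonconvexity of such programs is nevertheless much smaller than the number of ratios suggests. The outcome is Table 1. There the data have length polynomial in $k$, the accuracy is $\varepsilon=\varepsilon_0k^{-\vartheta}$ with fixed rational $\vartheta\geqq0$ and a small constant $\varepsilon_0$, and a tilde hides powers of $\log k$. The lower bounds assume the exponential time hypothesis (ETH).

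Table 1: Time needed to maximize the power mean of the margins with exponent $\alpha$

| Exponent | Example | Time |
|---|---|---|
| $\alpha=\pm\infty$ | smallest margin | polynomial (standard) |
| $-\infty<\alpha<1$ | product; sum of inverse squares | $2^{\tilde\Theta(k)}$ |
| $\alpha=1$ | sum | $2^{\tilde\Theta(\min\{k/\varepsilon,\,k^2\})}$ |
| $1<\alpha<\infty$ | sum of squares | $2^{\tilde\Theta(k^2)}$ |

Our method borrows two ideas: enumerating a low-dimensional sketch of an unknown optimum, as in low-rank approximation [1, 16], and encoding a point set along a tree, as in metric compression [9]. Used directly, they give the exponent $k/\varepsilon^2$. The optimal exponents come from a new step, in which the errors of successive relaxations are cancelled by averaging their solutions.

The rest of the paper is arranged as follows. Section 2 states the model, and Section 3 characterizes its Pareto fronts. Section 4 develops the method, Section 5 constructs the examples which give the lower bounds, and Section 6 concludes.

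## 2 Multiclass Classification

### 2.1 All Together Model

The data $D$ consist of patterns $x^i\in\mathbb Q^n$ with labels in $K=\{1,\dots,k\}$, $k\geqq3$. Let $I_p\neq\emptyset$ index the patterns of class $p$, let $E$ be the set of unordered pairs of classes, and put $N=|E|$. A classifier $z=(w,b)$ assigns $x$ to the class maximizing $w^{p\top}x+b^p$. For $e=\{p,q\}$ with $p<q$, we put $v_e(z)=w^p-w^q$ and

$$
\sigma_e(z)=\min\Big\{\min_{i\in I_p}\big(v_e(z)^\top x^i+b^p-b^q\big),\ \min_{i\in I_q}\big(-v_e(z)^\top x^i+b^q-b^p\big)\Big\}.
$$

The function $\sigma_e$ is concave and positively homogeneous. We call $z$ *feasible* if all $\sigma_e(z)$ are positive, and we assume that a feasible classifier exists. With $R=\max\{1,\max_i\|x^i\|\}$, adding one term from each class gives $\sigma_e(z)\leqq R\|v_e(z)\|$. Hence the *geometric margins* $d_e(z)=\sigma_e(z)/\|v_e(z)\|$ of a feasible classifier lie in $(0,R]$. Up to scaling of $z$, the model of [19] is

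$$
\text{(M)}\qquad \max_z\ d(z)=(d_e(z))_{e\in E}\quad\text{s.t. } z\text{ is feasible}.
$$

Inequalities and powers of vectors are taken coordinatewise. The trade-offs in (M) are described by the *margin set*

$$
Y(D)=\{y\in\Re^E_+\mid y\leqq d(z)\text{ for some feasible }z\}.
$$

For a fixed rational $\alpha$, we also consider

$$
(\mathrm P_\alpha)\qquad \sup_{z\text{ feasible}}M_\alpha(d(z)),\qquad M_\alpha(d)=\Big(\frac1N\sum_{e\in E}d_e^\alpha\Big)^{1/\alpha},
$$

where $M_0$, $M_{-\infty}$ and $M_\infty$ are the geometric mean, the minimum and the maximum. The case $\alpha=1$ is the objective of Benson's method in [19]. The case $\alpha=-2$ minimizes the quantity appearing in the generalization bound of [15].

A solution *with accuracy $\varepsilon$* is a feasible classifier whose value is within a factor $1+\varepsilon$ of the supremum. We may take $\varepsilon$ to be a power of $1/2$. We write $L$ for the binary length of the input, $\mathrm{poly}$ for a polynomial in $L$ and $\log(1/\varepsilon)$, and $\mathbf 1_i$ for a coordinate unit vector.

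### 2.2 Bounded Solutions

We do not assume that the suprema are attained. Instead, we use Hoffman's error bound in the following form.

**Theorem 2.1** ([17, Theorem 10.5]). *For a rational matrix $A$ there is a number $H\geqq1$, with $\log H$ polynomial in the binary length of $A$, such that the following holds for every real vector $\beta$. If $Az\geqq\beta$ is solvable and $z^0$ violates each inequality by at most $t$, then some solution lies within distance $Ht$ of $z^0$.*

**Lemma 2.2.** *One can compute an integer $B\leqq\mathrm{poly}$ such that, for every feasible $z$, there is a classifier $z^*$ with*

$$
(1+\varepsilon)d(z^*)\geqq d(z),\qquad \|z^*\|\leqq2^{B-1},\qquad \sigma_e(z^*)\geqq2,\qquad 1\leqq\|v_e(z^*)\|\leqq2^B\quad(e\in E).
$$

*Proof.* Number the pairs $1,\dots,N$ so that $\theta_e=\sigma_e(z)$ is nondecreasing. For each pair $f$, consider the linear system

$$
\sigma_e(z')\geqq\min\{\theta_e/\theta_f,1\},\qquad |v_e(z')_l|\leqq|v_e(z)_l|/\theta_f\qquad(e\in E,\ 1\leqq l\leqq n).
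$$

Its matrix depends only on $D$. It has the solution $z/\theta_f$, and the origin violates each inequality by at most one. By Theorem 2.1, it has a solution $z^f$ with $\|z^f\|\leqq H$.

Put $Q=4HR/\varepsilon$ and $z^*=\sum_fQ^fz^f$. For a fixed $e$, let $A_e=\sum_{f\geqq e}Q^f\theta_e/\theta_f\geqq Q^e$. Then

$$
\sigma_e(z^*)\geqq A_e,\qquad \|v_e(z^*)\|\leqq A_e/d_e(z)+4HQ^{e-1}.
$$

Thus $1/d_e(z^*)\leqq1/d_e(z)+\varepsilon/R\leqq(1+\varepsilon)/d_e(z)$. The other claims follow from $\sigma_e(z^*)\geqq4R$ and $\|z^*\|\leqq2HQ^N$. □

For a given vector $y$, the conditions $\sigma_e(z)\geqq\max\{1,y_e\|v_e(z)\|\}$ are SOCP constraints. If $(1+\varepsilon)^2y\in Y(D)$, Lemma 2.2 gives a bounded solution with slack, so that the ellipsoid method finds a solution in polynomial time. Bisection therefore solves $(\mathrm P_{\pm\infty})$ in time $\mathrm{poly}$.

Letting $y$ run through a geometric grid in $[2^{-B-2},R]^E$, as in [14], approximates the whole margin set. It thus solves every $(\mathrm P_\alpha)$ in time

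$$
(L/\varepsilon)^{O(k^2)}.\tag{2.1}
$$

## 3 Universality of the Multiobjective Model

A *ratio system* consists of a nonempty polytope $P\subset[0,1]^m$ given by inequalities, affine maps $u^p:\Re^m\to\Re^{n_0}$ for $p\in K$, affine functions $a_e$ for $e\in E$, and a number $\theta>0$. All of them are rational, and we require $a_e\geqq\theta$ and $\|u^p-u^q\|\geqq\theta$ on $P$ for $p\ne q$. The objectives of the system are

$$
\varphi_e(\zeta)=\frac{a_e(\zeta)}{\|u^p(\zeta)-u^q(\zeta)\|},\qquad e=\{p,q\},\quad\zeta\in P.
$$

Up to a factor $1+\varepsilon$, model (M) is a ratio system. Indeed, by Lemma 2.2 it suffices to take the polytope of all $(z,a)$ with $\|z\|_\infty\leqq2^B$ and $1\leqq a_e\leqq\sigma_e(z)$, rescaled into the unit cube. Each constraint of (M) involves only two classes, whereas a ratio system may couple all classes arbitrarily. Nevertheless, the converse holds without any additional class.

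**Theorem 3.1.** *From a ratio system and $\varepsilon$, one can construct in time $\mathrm{poly}$ data with $k$ classes such that*

(a) *for every $\zeta\in P$, some feasible $z$ satisfies $\varphi(\zeta)\leqq(1+\varepsilon)d(z)$;*

(b) *for every feasible $z$, some $\zeta\in P$ satisfies $d(z)\leqq(1+\varepsilon)\varphi(\zeta)$.*

*Proof.* Write $P=\{\zeta\mid g_i(\zeta)\geqq0\text{ for all }i\}$. We regard $g_i$, $a_e$ and $u^p$ as linear maps on $\Re^{1+m}$, evaluated at $(1,\zeta)$. Let $\Gamma$ bound all $a_e$ on $P$, and let $\mu\in(0,1)$ be a small number chosen below.

Number the blocks of $X=\Re^{n_0}\times(\Re^{1+m})^k$ by $0,1,\dots,k$. For $\pi\in\Re^{1+m}$, let $A^p\pi\in X$ have $u^p(\pi)$ in block $0$, $\mu\pi$ in block $p$, and zeros elsewhere. For $e=\{p,q\}$ with $p<q$ and $v\in X$, let $\pi_e(v)$ be block $p$ of $v/\mu$, and let $s_e(v)$ be the first coordinate of $\pi_e(v)$. Let $C_e\subset X$ consist of the coefficient vectors of the following linear forms in $v$:

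$$
a_e(\pi_e(v)),\tag{3.1}
$$

$$
\Gamma\big(s_e(v)+\mu^{-1}g_i(\pi_e(v))\big)\quad\text{for each }i,\tag{3.2}
$$

$$
\Gamma\big(s_e(v)\pm\mu^{-2}[v-(A^p-A^q)\pi_e(v)]_l\big)\quad\text{for each coordinate }l.\tag{3.3}
$$

The patterns lie in $X\times\Re^E$. For each $c\in C_e$, we give $(c,\Lambda\mathbf 1_e)$ the label $p$ and $(-c,\Lambda\mathbf 1_e)$ the label $q$. Here $\Lambda$ is chosen so that $\mu\Lambda\geqq\Gamma+|c^\top(A^p-A^q)(1,\zeta)|$ for all $c\in\bigcup_fC_f$, all $p,q$ and all $\zeta\in[0,1]^m$.

First, we show (a). Take $b=0$ and

$$
w^p=\Big(A^p(1,\zeta),\ \mu\sum_{f\ni p}\mathbf 1_f\Big).
$$

Fix $e=\{p,q\}$. At the patterns created for $e$, the score differences between the correct class and the other class of $e$ are the values of (3.1)–(3.3). The first equals $a_e(\zeta)$, and the others are at least $\Gamma$. At any other pattern of class $p$ or $q$, only the correct one of the two classes receives the term $\mu\Lambda$, so the difference is again at least $\Gamma$. Therefore

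$$
\sigma_e(z)=a_e(\zeta),\qquad\|v_e(z)\|^2\leqq\|u^p(\zeta)-u^q(\zeta)\|^2+2\mu^2(m+k).
$$

This gives (a) if $2\mu^2(m+k)\leqq\varepsilon\theta^2$.

Next, we show (b). Let $z$ be feasible, let $v'_e$ be the $X$-component of $v_e(z)$, and put $\pi_e=\pi_e(v'_e)$ and $s_e=s_e(v'_e)$. Adding the score differences at $(c,\Lambda\mathbf 1_e)$ and $(-c,\Lambda\mathbf 1_e)$ gives

$$
c^\top v'_e\geqq\sigma_e(z)>0\qquad(c\in C_e).
$$

By (3.3), all $s_e$ are positive. We scale $z$ so that the largest one, say $s_f$, equals one. Then (3.3) gives

$$
\|v'_e-(A^p-A^q)\pi_e\|_\infty\leqq\mu^2.\tag{3.4}
$$

For distinct $p,q,r$, block $p$ of the identity $(w^p-w^q)+(w^q-w^r)=w^p-w^r$ now yields $\|\pi_{\{p,q\}}-\pi_{\{p,r\}}\|_\infty\leqq3\mu$. Hence $\|\pi_e-\pi_f\|_\infty\leqq6\mu$ for every $e$. By (3.2), we have $g_i(\pi_f)\geqq-\mu$ for all $i$, so Theorem 2.1 provides $\zeta\in P$ with $\|\pi_f-(1,\zeta)\|\leqq H\mu$.

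From (3.1) and block $0$ of (3.4), we obtain

$$
\sigma_e(z)\leqq a_e(\zeta)+C\mu,\qquad\|v_e(z)\|\geqq\|u^p(\zeta)-u^q(\zeta)\|-C\mu,
$$

where $C\leqq2^{\mathrm{poly}}$ depends only on the ratio system. This gives (b) if $C\mu\leqq\varepsilon\theta/4$. Finally, $\mu$, $\Gamma$ and $\Lambda$ can all be chosen with binary length $\mathrm{poly}$. □

In particular, $k-1$ of the margins can trade off against each other in any prescribed way.

**Corollary 3.2.** *Let $\mathcal T\subset E$ be a spanning tree on $K$, let $y^1,\dots,y^J$ be positive rational vectors indexed by $\mathcal T$, and put $Z=\bigcup_j\{y\mid0\leqq y\leqq y^j\}$. There are $k$-class data $D$ such that the projection of $Y(D)$ to $\Re^{\mathcal T}$ contains $(1+\varepsilon)^{-1}Z$ and is contained in $(1+\varepsilon)^3Z$.*

*Proof.* Let $P$ be the unit simplex in $\Re^J$, and choose an integer $S\geqq1$ with $J(1+\varepsilon)^{1-S}\leqq\varepsilon$. For $f\in\mathcal T$, put

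$$
n_f(\zeta)=\sum_j\zeta_j(y^j_f)^{-S},\qquad a_f(\zeta)=\sum_j\zeta_j(y^j_f)^{1-S}.
$$

Let $u^p$ be the sum of the vectors $n_f\mathbf 1_f$ along the tree path from $1$ to $p$, and let the remaining numerators be one. Then $\varphi_f=a_f/n_f$, which equals $y_f^j$ at the $j$th vertex of $P$.

For any $\zeta\in P$, let $\zeta_i$ be its largest coordinate. The terms of $a_f$ with $y^j_f\leqq(1+\varepsilon)y^i_f$ sum to at most $(1+\varepsilon)y^i_fn_f$, and each other term is at most $(1+\varepsilon)^{1-S}y^i_fn_f$. Thus $\varphi_f(\zeta)\leqq(1+2\varepsilon)y^i_f$ for all $f\in\mathcal T$, and Theorem 3.1 completes the proof. □

## 4 Single-objective Models with Convex Goals

A *goal set* is a convex set $U\subset\Re_+^E$ with $U+\Re^E_+\subset U$. We assume that it comes with a polynomial-time separation routine: given a rational $y>0$ and $\varepsilon$, the routine either asserts that $(1+\varepsilon)y\in U$ or returns a rational hyperplane separating $y$ from $U$. The description of $U$ is counted in $L$.

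In this section we suppose that $d(z)^\rho\in U$ for some feasible $z$, and we look for a classifier which nearly reaches this goal. We treat two cases, each with a number $T$ of rounds and a precision $\delta$.

* **Case I:** $\rho=2\gamma/(2\gamma+1)$ for a fixed integer $\gamma\geqq1$. Let $T\geqq13$ be the least integer with $\gamma2^{\gamma-T}\leqq\varepsilon$. Let $\delta$ be the largest power of $1/2$ with $12C_\gamma\delta^2\leqq1$, where $C_\gamma=9(\gamma+1)2^{\gamma+1}$.
* **Case II:** $\rho=1$. Let $T\geqq13$ be the least integer with $2^{-T}\leqq\varepsilon/2$. Let $\delta$ be the largest power of $1/2$ with $100T\delta^2\leqq\varepsilon$.

We put $\kappa=2^{-T}\delta$. In both cases, $\delta\leqq1/20$ and $\kappa\leqq\min\{1/1000,\varepsilon/4\}$.

Let $z^*$ be obtained from $z$ by Lemma 2.2, and put $\nu_e=\|v_e(z^*)\|$. Then $(1+\varepsilon)d(z^*)^\rho\in U$. If the $\nu_e$ were known, our problem would be convex. We shall estimate each $\nu_e$ with an error proportional to the distance between $v_e(z^*)$ and the previous iterate, and make the next iterate account for a comparable displacement. When the iterates are averaged, these displacements shorten $v_e$ enough to pay for the errors.

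### 4.1 Estimates of the Denominators

A *skeleton* is a spanning tree $\mathcal T$ on $K$ together with numbers $s_f\in\{1,2,4,\dots,2^B\}$, $f\in\mathcal T$. It is *correct* if $\mathcal T$ is a minimum spanning tree for the lengths $\nu_e$ and $s_f\leqq\nu_f\leqq2s_f$ on $\mathcal T$. There are at most $(k(B+1))^k$ skeletons, and at least one is correct.

We call a classifier $z'$, feasible or not, *moderate* if $\|v_e(z')\|\leqq2\nu_e$ for all $e$. An *estimate* is a triple $(\ell^-,\ell^+,r)$ of vectors in $\mathbb Q^E$ with $0<\ell^-<\ell^+$ and $r\geqq0$. It is *valid for $z'$* if, for every $e$,

$$
\ell^-_e\leqq\nu_e,\quad(1+\kappa)\nu_e\leqq\ell^+_e,\quad r_e\leqq\|v_e(z^*-z')\|,\quad\ell^+_e-\ell^-_e\leqq\delta r_e+55\kappa\nu_e.\tag{4.1}
$$

If $z'$ is moderate, then (4.1) gives $r_e\leqq3\nu_e$, and hence

$$
\ell^+_e-\ell^-_e\leqq\nu_e/4.\tag{4.2}
$$

**Lemma 4.1.** *From a skeleton and a rational $z'$, one can enumerate a list of $2^{O(k\delta^{-2}\log^2(k/\varepsilon))}$ estimates. If the skeleton is correct and $z'$ is moderate, then one of them is valid for $z'$.*

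*Proof.* Suppose that the skeleton is correct and $z'$ is moderate. Put $\Delta_e=v_e(z^*-z')$ and $\Sigma_e=v_e(z^*+z')$. Both have norm at most $3\nu_e$, and

$$
\nu_e^2=\|v_e(z')\|^2+\Delta_e^\top\Sigma_e.
$$

Let $\eta=\delta/18$. By the Johnson–Lindenstrauss lemma [10] and polarization, there is a linear map $G:\Re^n\to\Re^h$, with $h=O(\eta^{-2}\log k)$, such that

$$
|(G\phi)^\top G\psi-\phi^\top\psi|\leqq\eta\|\phi\|\|\psi\|
$$

whenever $\phi,\psi$ are among the $2N$ vectors $\Delta_e,\Sigma_e$.

For $f\in\mathcal T$, round $G\Delta_f$ and $G\Sigma_f$ to the lattice $\frac{\kappa s_f}{kh}\mathbb Z^h$. Each error has norm at most $\kappa s_f/k$, and each rounded vector has norm at most $13s_f$. There are $(kh/\kappa)^{O(kh)}$ possible families of rounded vectors, which is within the stated bound. We enumerate all of them, so neither $G$ nor $z^*$ has to be known. From each family we compute a triple as follows, and discard it if it is not an estimate. It suffices to analyze the true family.

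For any $e$, let $s_e$ be the largest $s_f$ on the tree path joining the two classes of $e$. Since the tree is minimum, $s_e\leqq\nu_e$. Signed sums of the rounded vectors along this path give vectors $\hat\Delta_e,\hat\Sigma_e$ within distance $\kappa\nu_e$ of $G\Delta_e,G\Sigma_e$. We compute rational numbers $\hat\nu_e$ and $\hat r_e$ within $\kappa s_e$ of

$$
\max\{0,\|v_e(z')\|^2+\hat\Delta_e^\top\hat\Sigma_e\}^{1/2}\quad\text{and}\quad\|\hat\Delta_e\|,
$$

respectively. We now drop the index $e$. Since $\|G\Delta\|,\|G\Sigma\|\leqq6\nu$, we have $|\hat\Delta^\top\hat\Sigma-\Delta^\top\Sigma|\leqq3\eta\nu\|\Delta\|+13\kappa\nu^2$. Therefore

$$
|\hat\nu-\nu|\leqq3\eta\|\Delta\|+14\kappa\nu\leqq\nu/4,\qquad\big|\hat r-\|\Delta\|\big|\leqq\eta\|\Delta\|+2\kappa\nu.
$$

Put $r=\frac12\max\{0,\hat r-3\kappa\hat\nu\}$. The last inequalities give $r\leqq\|\Delta\|\leqq3r+6\kappa\nu$, and so

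$$
|\hat\nu-\nu|\leqq9\eta r+15\kappa\nu\leqq9\eta r+20\kappa\hat\nu.
$$

Thus $\ell^\pm=\hat\nu\pm(9\eta r+22\kappa\hat\nu)$ and $r$ satisfy (4.1). □

### 4.2 Convex Model Based on an Estimate

Given $z'$ and an estimate, we consider the following system in the variables $z$, $t\in\Re^E$ and $y\in\Re^E_+$, where $e$ ranges over $E$:

$$
\text{(R)}\qquad
\begin{array}{ll}
\|z\|\leqq2^B,\qquad\sigma_e(z)\geqq1,&\\[2pt]
(\ell_e^-)^2\leqq t_e\leqq(\ell_e^+)^2,\qquad\|v_e(z)\|^2\leqq t_e,&\\[2pt]
t_e-2v_e(z')^\top v_e(z)+\|v_e(z')\|^2\geqq r_e^2,&\\[2pt]
y_e\leqq\sigma_e(z)^\rho\chi_e(t_e)^{1-\rho}&\text{in Case I},\\[2pt]
y_e\leqq\sigma_e(z)/\ell_e^-&\text{in Case II}.
\end{array}
$$

Here $\chi_e$ is the affine function which agrees with $t^{-\gamma}$ at $(\ell_e^-)^2$ and $(\ell_e^+)^2$. The system is convex. Its third line is a linear substitute for the nonconvex condition $\|v_e(z-z')\|\geqq r_e$.

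**Lemma 4.2.** *There is a polynomial-time routine which either fails or returns a rational solution of* (R) *with $(1+\varepsilon)^3y\in U$. The length of its output is at most $\mathrm{poly}$, independently of $z'$ and the estimate. It does not fail if $z'$ is moderate and the estimate is valid for $z'$.*

*Proof.* Suppose that $z'$ is moderate and the estimate is valid. Let $\mathcal K$ be the convex set of solutions of (R) with $(1+\varepsilon)^2y\in U$, and consider the point

$$
z=z^*,\qquad t_e=(1+\kappa)\nu_e^2,\qquad y=(1-\kappa)d(z^*)^\rho.
$$

By Lemma 2.2 and (4.1), it satisfies the first three lines of (R) with slack at least $\kappa$. Since $\chi_e(t_e)\geqq t_e^{-\gamma}$ and $2\gamma(1-\rho)=\rho$ in Case I, and $\ell^-_e\leqq\nu_e$ in Case II, the upper bound on $y_e$ is at least $(1-\kappa/2)d_e(z^*)^\rho$. Moreover, every $y'\geqq(1-2\kappa)d(z^*)^\rho$ satisfies $(1+\varepsilon)^2y'\in U$.

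All these slacks are at least $2^{-\mathrm{poly}}$. By (4.2), the constraint functions are $2^{\mathrm{poly}}$-Lipschitz near this point. Hence, for an a priori bound $B'\leqq\mathrm{poly}$, the set $\mathcal K$ contains a ball of radius $2^{-B'}$ and lies in the ball of radius $2^{B'}$ about the origin.

On every input, we run the central-cut ellipsoid method [6, Theorem 3.2.1] with these two radii. It either finds a point accepted by the separation routines, or certifies that $\mathcal K$ has too small a volume, in which case we fail. The precision of its iterates depends only on the dimension and the radii. The constraints of (R) admit exact rational separation, since the one for Case I can be written as $y_e^{2\gamma+1}/\sigma_e(z)^{2\gamma}\leqq\chi_e(t_e)$. The routine for $U$ costs one more factor $1+\varepsilon$. □

The next lemma is the central step. We put $\lambda_j=2^{j-1}/(2^T-1)$ for $j=1,\dots,T$.

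**Lemma 4.3.** *Let $z^0=0$. For $j=1,\dots,T$, let $(z^j,t^j,y^j)$ solve* (R) *with $z'=z^{j-1}$ and an estimate valid for $z^{j-1}$. Then all $z^j$ are moderate, and $\bar z=\sum_j\lambda_jz^j$ satisfies $(1+\varepsilon)d(\bar z)^\rho\geqq\bar y$ for some convex combination $\bar y$ of $y^1,\dots,y^T$.*

*Proof.* If $z^{j-1}$ is moderate, then (4.2) and (R) give $\|v_e(z^j)\|\leqq5\nu_e/4$. Thus the first claim follows by induction.

Fix $e$ and drop it from the notation. The inequalities used below are homogeneous, so we may normalize $\nu=1$. Let $v_j,t_j,y_j,\ell_j^\pm,r_j,\chi_j$ denote the quantities of round $j$, and put

$$
\xi_j=\ell_j^+-\ell_j^-\leqq\tfrac14,\qquad\bar v=\sum_j\lambda_jv_j,\qquad\bar t=\sum_j\lambda_jt_j,\qquad V=\bar t-\|\bar v\|^2.
$$

Every $t$ between $(\ell_j^-)^2$ and $(\ell_j^+)^2$ satisfies

$$
\tfrac12\leqq t\leqq2,\qquad|t-1|\leqq3\xi_j.\tag{4.3}
$$

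First, we bound the errors $\xi_j$ by the gain $V$. We have $V=\sum_j\lambda_jV_j$, where

$$
V_j=(t_j-\|v_j\|^2)+\|v_j-\bar v\|^2
$$

and both summands are nonnegative. For $j\geqq2$, the third line of (R) gives

$$
r_j^2\leqq(t_j-\|v_j\|^2)+\|v_j-v_{j-1}\|^2\leqq2V_j+2V_{j-1}.
$$

Since $\lambda_j=2\lambda_{j-1}$, $r_1\leqq1$ and $\lambda_1\leqq2^{1-T}$, it follows that $\sum_j\lambda_jr_j^2\leqq6V+2^{1-T}$. By (4.1) and $T\geqq13$,

$$
\xi_j^2\leqq2\delta^2r_j^2+6050\kappa^2\leqq2\delta^2r_j^2+\delta^22^{-T}.
$$

Consequently,

$$
\Xi:=\sum_j\lambda_j\xi_j^2\leqq12\delta^2(V+2^{-T}).\tag{4.4}
$$

Next, we consider Case I. By Taylor's theorem and (4.3),

$$
t^{-\gamma}\leqq1-\gamma(t-1)+\gamma C_\gamma\xi_j^2
$$

at both endpoints $t=(\ell_j^\pm)^2$. The right-hand side is affine in $t$, so it also bounds $\chi_j(t)$ between them. Using (4.4) and $12C_\gamma\delta^2\leqq1$, we get

$$
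\begin{aligned}
\sum_j\lambda_j\chi_j(t_j)&\leqq1-\gamma(\bar t-1)+\gamma(V+2^{-T})\\
&=1-\gamma(\|\bar v\|^2-1)+\gamma2^{-T}\ \leqq\ (1+\varepsilon)\|\bar v\|^{-2\gamma}.
\end{aligned}
$$

The last step uses the convexity of $t^{-\gamma}$, the bound $\|\bar v\|^2\leqq2$, and $\gamma2^{\gamma-T}\leqq\varepsilon$. Hölder's inequality and the concavity of $\sigma$ now yield

$$
\sum_j\lambda_jy_j\leqq\Big(\sum_j\lambda_j\sigma(z^j)\Big)^\rho\Big(\sum_j\lambda_j\chi_j(t_j)\Big)^{1-\rho}\leqq(1+\varepsilon)\Big(\frac{\sigma(\bar z)}{\|\bar v\|}\Big)^\rho.
$$

This proves the claim with $\bar y=\sum_j\lambda_jy^j$.

Finally, we consider Case II. By (4.3), $\bar t\leqq1+3\sqrt\Xi$, and so

$$
\|\bar v\|\leqq\tfrac12(1+\|\bar v\|^2)\leqq1+\tfrac32\sqrt\Xi-\tfrac12V.
$$

Also $\ell_j^-\geqq1-\xi_j\geqq1-\sqrt{\Xi/\lambda_j}$. By (4.4) and the arithmetic-geometric mean inequality,

$$
\sqrt{\Xi/\lambda_j}\leqq\tfrac15(V+2^{-T})+15\delta^2/\lambda_j.
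$$

Hence $V$ cancels in

$$
\|\bar v\|-\ell_j^-\leqq\tfrac52\sqrt{\Xi/\lambda_j}-\tfrac12V\leqq2^{-T-1}+\tfrac{75}2\delta^2/\lambda_j.
$$

As $\ell_j^-\geqq3/4$, we obtain $\|\bar v\|\leqq(1+\theta_j)\ell_j^-$ with $\theta_j=2^{-T}+50\delta^2/\lambda_j$. These numbers do not depend on $e$. Since $\sigma(\bar z)\geqq\sum_j\lambda_j\ell_j^-y_j$, we have the vector inequality

$$
d(\bar z)\geqq\sum_j\frac{\lambda_j}{1+\theta_j}\,y^j.
$$

By Jensen's inequality, the coefficients sum to at least $(1+2^{-T}+50T\delta^2)^{-1}\geqq(1+\varepsilon)^{-1}$. Normalizing them defines $\bar y$. □

### 4.3 Iterative Method

These lemmas lead to the following deterministic method, in which all choices in Steps 0 and 1 are tried.

**Iterative method based on sketches: IMS**

**Step 0.** Choose a skeleton, and let $z^0=0$ and $j=1$.

**Step 1.** Choose an estimate from the list of Lemma 4.1 for $z'=z^{j-1}$, and run the routine of Lemma 4.2. If it fails, abandon this branch. Otherwise, denote its output by $(z^j,t^j,y^j)$.

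**Step 2.** If $j<T$, increase $j$ by one and return to Step 1. If $j=T$, output $\bar z=\sum_i\lambda_iz^i$.

**Theorem 4.4.** *All outputs of* IMS *are feasible. If $d(z)^\rho\in U$ for some feasible $z$, then some output satisfies $(1+\varepsilon)^4d(\bar z)^\rho\in U$. The running time is*

$$
L^{O(k)}\,2^{O(k\log^3(k/\varepsilon))}\ \text{ in Case I},\qquad L^{O(k)}\,2^{O((k/\varepsilon)\log^4(k/\varepsilon))}\ \text{ in Case II}.\tag{4.5}
$$

*Proof.* Feasibility follows from $\sigma_e(z^j)\geqq1$ and concavity. Take a correct skeleton. If $z^{j-1}$ is moderate, Lemma 4.1 provides a valid estimate. For this estimate the routine of Lemma 4.2 succeeds, and $z^j$ is moderate by (4.2). Hence some branch satisfies the hypotheses of Lemma 4.3, and the convexity and upward closedness of $U$ give the inclusion.

The number of branches is at most

$$
(k(B+1))^k\,2^{O(Tk\delta^{-2}\log^2(k/\varepsilon))},
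$$

and each takes time polynomial in $L$ and $1/\varepsilon$. Here $T=O(\log(2/\varepsilon))$, while $\delta^{-2}=O(1)$ in Case I and $\delta^{-2}=O(T/\varepsilon)$ in Case II. □

**Theorem 4.5.** *Problem $(\mathrm P_\alpha)$ can be solved with accuracy $\varepsilon$ within the first bound of* (4.5) *for every fixed rational $\alpha<1$, and within the second bound for $\alpha=1$.*

*Proof.* Use Case II if $\alpha=1$, and otherwise Case I with $\rho\geqq\alpha$. Then $M_\alpha(d)^\rho=F(d^\rho)$, where $F=M_{\alpha/\rho}$ is increasing, concave and positively homogeneous.

The set $U_\theta=\{y>0\mid F(y)\geqq\theta\}$ is a goal set. Indeed, given $y>0$, we compute a rational $\omega$ with $\nabla F(y)\leqq\omega\leqq(1+\varepsilon)\nabla F(y)$. Every $y'\in U_\theta$ satisfies $\omega^\top y'\geqq\theta$. Either this inequality separates $y$, or $(1+\varepsilon)F(y)\geqq\theta$.

By Lemma 2.2, the supremum of $F(d(z)^\rho)$ lies in $[2^{-B},R]$. We run IMS for all $\theta$ in a grid of $[2^{-B-1},R]$ with successive ratios at most $1+\varepsilon$, evaluate the outputs within a factor $1+\varepsilon$, and keep the best. Its accuracy is $O(\varepsilon)$, and it remains to rescale $\varepsilon$. □

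Theorem 4.4 is not restricted to power means. For example, the goal sets $\{y\geqq\bar d\mid\omega^\top y\geqq\theta\}$ with $\bar d,\omega\geqq0$ give a global solution of the weighted Benson problem of [19], with relative error $O(\varepsilon)$ in the objective and in the lower bounds $\bar d$.

## 5 Hard Examples

By Theorem 3.1, it suffices to construct hard ratio systems. For a graph $G$ on $m$ vertices, let $\iota(G)$ be its independence number, and put

$$
P_G=\{\zeta\in[0,1]^m\mid\zeta_i+\zeta_j\leqq1\text{ for every edge }ij\}.
$$

For every $\zeta\in P_G$, the set $\{i\mid\zeta_i>1/2\}$ is independent.

### 5.1 Examples for Polynomial-time Methods

We use two known results. First, it is NP-hard to decide whether the product of two positive affine functions takes a value at most a given threshold on a polytope [11]. Second, for every $\eta>0$, it is NP-hard to estimate $\iota(G)$ within a factor $m^{1-\eta}$ [7, 22].

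**Theorem 5.1.** *Suppose that $\mathrm P\neq\mathrm{NP}$.*

(a) *Even for $k=3$, problem $(\mathrm P_1)$ cannot be solved with accuracy $\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$.*

(b) *For no $\eta>0$ can $(\mathrm P_1)$ be approximated within a factor $k^{2-\eta}$ in polynomial time.*

*Proof.* (a) Let $f_1,f_2$ be positive affine functions on a polytope $P$, rescaled into the unit cube, and let $\omega>0$ be the threshold. Choose $C>\max_Pf_1$, and put

$$
u^1=0,\quad u^2=-1,\quad u^3=f_2,\qquad a_{12}=C-f_1,\quad a_{13}=\omega,\quad a_{23}=1+f_2.
$$

The sum of the ratios is $C+1-f_1+\omega/f_2$. Its maximum is at least $C+1$ if and only if $\min_Pf_1f_2\leqq\omega$. The sum is convex, so its maximum is attained at a vertex and is a rational number of polynomial length. An accuracy with polynomially many bits therefore decides the question.

(b) Take $k=m$, $P=P_G$, $a_e=\theta=k^{-2}$ and $u^p=(\theta+1-\zeta_p)\mathbf 1_p$. The ratio for $\{p,q\}$ is at most $1/\sqrt2$, with equality if $\zeta_p=\zeta_q=1$. It is at most $2\theta$ unless both $\zeta_p$ and $\zeta_q$ exceed $1/2$. Hence the optimal sum $S$ satisfies

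$$
\frac1{\sqrt2}\binom{\iota(G)}2\leqq S\leqq\frac1{\sqrt2}\binom{\iota(G)}2+1.
$$

Thus $\iota(G)=\Theta(\sqrt{S+1})$, and a factor $k^{2-\eta}$ for $S$ would give a factor $O(m^{1-\eta/2})$ for $\iota(G)$. □

The exponent in (b) is optimal, since maximizing the largest single margin approximates the sum within a factor $(1+\varepsilon)N$.

### 5.2 Examples for Exponential-time Methods

ETH states that, for some $c_0>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{c_0n})$. We need the following standard consequence. It combines the sparsification lemma [8], the PCP theorem of quasilinear size [4], and the reduction to independent sets with one triangle for each clause.

**Theorem 5.2** ([4, 8]). *Under ETH, there are constants $c,\tau>0$ such that no algorithm with running time $2^{O(m/\log^cm)}$ distinguishes $m$-vertex graphs with $\iota(G)=m/3$ from those with $\iota(G)\leqq(1/3-\tau)m$.*

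In this subsection we put $P=\{\zeta\in P_G\mid\sum_i\zeta_i=m/3\}$, which contains $(1/3,\dots,1/3)$.

**Lemma 5.3.** *Let $f$ be convex on $[0,1]$, and put $c_f=f(0)+f(1)-2f(1/2)$ and $S_f=m(2f(0)+f(1))/3$. Then $\max_{\zeta\in P}\sum_if(\zeta_i)$ equals $S_f$ if $\iota(G)=m/3$, and it is at most $S_f-c_f\tau m$ if $\iota(G)\leqq(1/3-\tau)m$.*

*Proof.* By convexity, $f(t)\leqq(1-t)f(0)+tf(1)$. Thus the maximum is at most $S_f$, and an independent set of size $m/3$ attains this value. For $t\leqq1/2$, the convexity inequality has slack at least $c_ft$. If $\iota(G)\leqq(1/3-\tau)m$, the coordinates with $\zeta_i\leqq1/2$ sum to at least $\tau m$, which gives the second claim. □

**Theorem 5.4.** *Assume ETH, and fix rational numbers $\alpha$ and $\vartheta\in[0,1]$. There is $\varepsilon_0>0$ such that, even for data with $L\leqq k^{O(1)}$, problem $(\mathrm P_\alpha)$ cannot be solved*

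(a) *with accuracy $\varepsilon_0$ in time $2^{O(k/\log^ck)}$, if $\alpha<1$;*

(b) *with accuracy $\varepsilon_0k^{-\vartheta}$ in time $2^{O(k^{1+\vartheta}/\log^ck)}$, if $\alpha=1$;*

(c) *with accuracy $\varepsilon_0$ in time $2^{O(k^2/\log^ck)}$, if $\alpha>1$.*

*Proof.* In each case we build a ratio system on $P$, in which each vertex $i$ of $G$ is assigned its own pair of classes. For $\alpha\neq0$, the unassigned pairs receive a constant numerator, small if $\alpha>0$ and large if $\alpha<0$, so that their total contribution to $\sum_e\varphi_e^\alpha$ is at most $1/k$. We show that, for large $m$, the two alternatives of Theorem 5.2 produce a relative gap in the optimal value. This gap is $\Omega(1)$ in (a) and (c), and $\Omega(k^{-\vartheta})$ in (b). Theorem 3.1 then transfers it to data of polynomial length.

(a) Let $k=2m$, and assign $\{2i-1,2i\}$ to $i$. First suppose that $\alpha\ne0$. Take $u^{2i-1}=\mathbf 1_i$, $u^{2i}=(2+\zeta_i)\mathbf 1_i$ and the numerator $1+(1-\alpha)(1+\zeta_i)$. The ratio is $\phi(\zeta_i)$, where $\phi(t)=1-\alpha+1/(1+t)$. Since $\phi>1-\alpha$ and $\phi''\geqq(\phi')^2$, the function $f=\phi^\alpha/\alpha$ satisfies

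$$
f''=\phi^{\alpha-2}\big(\phi\phi''-(1-\alpha)(\phi')^2\big)>0.
$$

Lemma 5.3 gives a gap $\Omega(m)$ in the maximum of $\sum_e\varphi_e^\alpha/\alpha$, whose absolute value is $\Theta(m)$. This is a constant relative gap for $M_\alpha$.

If $\alpha=0$, we instead take $u^{2i}=(1+\theta+\zeta_i)\mathbf 1_i$ with $\theta=2^{-k^2}$, and let all numerators be one. For $f(t)=-\log(\theta+t)$, we have $\sum_e\log\varphi_e=\sum_if(\zeta_i)+O(k^2)$ and $c_f=\Omega(k^2)$. The gap in $\log M_0$ is therefore $\Omega(k)$.

(b) Put $J=\lceil k^\vartheta/4\rceil$, and let $k\geqq4$ be the least even integer with $kJ/2\geqq m$. Then $k^{1+\vartheta}=\Theta(m)$ and $J\leqq k/2$. Split $K$ into halves $K_1,K_2$. Assign to the vertices distinct pairs $\{p_i,q_i\}$ with $p_i\in K_1$ and $q_i\in K_2$, using each class of $K_1$ at most $J$ times. With $\beta=c_1/J$ for a small constant $c_1>0$, put

$$
u^q=\mathbf 1_q\quad(q\in K_2),\qquad u^p=\beta\mathbf 1_p+\beta\sum_{i:\,p_i=p}\zeta_i\mathbf 1_{q_i}\quad(p\in K_1).
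$$

The pair $\{p_i,q_i\}$ receives the numerator $1+\zeta_i$. Its squared denominator is $1-2\beta\zeta_i+O(\beta^2J)$. Hence its ratio is $f(\zeta_i)+O(c_1\beta)$ with an absolute implied constant, where

$$
f(t)=(1+t)(1+\beta t),\qquad c_f=\beta/2.
$$

If $c_1$ is small enough in terms of $\tau$, Lemma 5.3 gives a gap of at least $\beta\tau m/4$ in a sum of size $\Theta(m)$. The relative gap is $\Omega(\beta)=\Omega(k^{-\vartheta})$.

(c) Let $k$ be the least integer with $N\geqq m$, so that $k^2=\Theta(m)$. Take $u^p=\mathbf 1_p$, and give the pair assigned to $i$ the numerator $1+\zeta_i$. Lemma 5.3, applied to the strictly convex function $f(t)=((1+t)/\sqrt2)^\alpha$, gives a constant relative gap.

In all three cases, the excluded running time is $2^{O(m/\log^cm)}$, which contradicts Theorem 5.2. □

Theorems 4.5 and 5.4, together with the bounds of Section 2.2, establish Table 1.

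## 6 Conclusion

In this paper, we have characterized the trade-offs between the geometric margins of an all together SVM, up to an arbitrarily small relative error. We have also determined, under ETH and up to logarithmic factors in the exponent, the cost of selecting the best trade-off for every power mean. Below exponent one, this cost is governed by the number of classes, and above it by the number of pairs of classes. The sum of the margins lies at the transition, with exponent $\min\{k/\varepsilon,k^2\}$. Thus the difficulty met in [19] with maximizing the sum cannot be removed by a better formulation unless $\mathrm P=\mathrm{NP}$.

IMS is a complexity bound rather than a practical solver, and our hard examples use a number of features which grows with the input. It remains to find out whether the averaging step of Lemma 4.3 is useful within branch-and-bound methods, and which of the lower bounds persist when the number of features is fixed.
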